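# On the Critical Ratio of Adam's Forgetting Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much faster than its momentum can Adam afford to forget its second moment? Convergence proofs that model Adam by a differential equation assume that the ratio $(1-\beta_2)/(1-\beta_1)$ is at most 4, and it has been unclear whether this limit belongs to the algorithm or only to the proofs. Here we find the exact critical ratio, in the limit of long memories, for every smooth, even, convex, Lipschitz loss on the line with a unique minimum. Below that ratio Adam converges, and above it Adam can oscillate forever, even as its learning rate shrinks to zero. The ratio tends to 8 for the logistic loss as the noise and $\epsilon$ vanish. Its infimum over losses is 4, so the usual assumption cannot be relaxed. We also show that normalizing before the momentum step, as LaProp does, can fail at every ratio. Applying half the normalization before and half after converges at every ratio, and no other split does.

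## 1. Introduction

Barakat and Bianchi [2] analysed Adam [1] in the regime where $1-\beta_1$ and $1-\beta_2$ are $a$ and $b$ times a small step size. They proved that the limiting differential equation converges to critical points if $b\le 4a$, and that the stochastic algorithm with decreasing steps does so if $b<4a$. Conditions of the same form appear in [3] and [4]. Ma, Wu and E [5] saw training become unstable when $b/a$ was large, but as far as we know it has remained open whether the condition is needed, and at what ratio convergence is lost. We will show that it is needed, and compute that ratio loss by loss.

The answer depends on whether gradients are normalized before or after they enter the momentum, so Algorithm 1 includes a *split* $\lambda$. With $\lambda=1$ it is Adam, in the decreasing-step form of [2], or in its ordinary form if the steps are constant. With $\lambda=0$ it is LaProp [6].

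> **Algorithm 1: Adam with split normalization**
>
> **Require:** $\eta,a,b,\epsilon>0$; $\lambda\in[0,1]$; non-increasing steps $\gamma_n>0$ with $\gamma_1<1/\max(a,b)$ and $\sum\gamma_n=\infty$; initial point $x_0$; $M_0=V_0=0$.
>
> **For** $n=1,2,\dots$, with all operations element-wise:
>
> 1. $g_n=\nabla F(x_{n-1})+\xi_n$
> 2. $\beta_{1,n}=1-a\gamma_n,\quad \beta_{2,n}=1-b\gamma_n$
> 3. $V_n=\beta_{2,n}V_{n-1}+(1-\beta_{2,n})\,g_n^2$
> 4. $v_n=V_n/(1-\prod_{i\le n}\beta_{2,i}),\quad w_n=\sqrt{v_n}+\epsilon$
> 5. $M_n=\beta_{1,n}M_{n-1}+(1-\beta_{1,n})\,g_n/w_n^{1-\lambda}$
> 6. $m_n=M_n/(1-\prod_{i\le n}\beta_{1,i})$
> 7. $x_n=x_{n-1}-\eta\gamma_n\,m_n/w_n^{\lambda}$

We define $t_n\triangleq\gamma_1+\dots+\gamma_n$ and $\nu\triangleq2\lambda-1$, so that $\nu=1$ for Adam. With $m_0=v_0=0$ and $w_0=\epsilon$, lines 3–6 give

$$
m_n-m_{n-1}=a_n\gamma_n\big(g_nw_n^{\lambda-1}-m_{n-1}\big),\qquad v_n-v_{n-1}=b_n\gamma_n\big(g_n^2-v_{n-1}\big),\tag{1}
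$$

where $a_n=a/(1-\prod_{i\le n}\beta_{1,i})$ satisfies

$$
a_n\gamma_n\le1,\qquad a\le a_n\le \frac{a}{1-e^{-at_n}},\tag{2}
$$

and similarly for $b_n$. Our proofs use lines 3–6 only through (1) and (2), so they also hold without bias correction.

Call a problem *standard* if $F:\mathbb R^d\to\mathbb R$ is bounded below and has a Lipschitz gradient, the $\xi_n$ are martingale differences, and the $g_n$ are uniformly bounded. On such a problem, $m_n$, $v_n$ and $(x_n-x_{n-1})/\gamma_n$ are bounded by constants that do not depend on the steps.

**The ratio question.** *For which $a$, $b$ and $\lambda$ does Algorithm 1, with square-summable steps, make $\nabla F(x_n)\to0$ almost surely on every standard problem? And on a given loss, at what value of $b/a$ does it stop converging?*

## 2. Locating the critical ratio

A *well* is an even $C^\infty$ function $F:\mathbb R\to\mathbb R$ such that $F(0)=0$, $F'>0$ on $(0,\infty)$, $F'$ and $F''$ are bounded, and $\liminf_{x\to\infty}F'(x)>0$. We write $G\triangleq\sup|F'|$. When the loss is a well, we take the $\xi_n$ to be i.i.d., with mean 0, variance $\sigma^2\ge0$, and $|\xi_n|\le B<\liminf_{x\to\infty}F'(x)$. This is a standard problem.

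For small steps the algorithm follows the flow

$$
\dot x=-\eta\,m\,w^{-\lambda},\qquad \dot m=a\big(gw^{\lambda-1}-m\big),\qquad \dot v=b\big(g^2+\sigma^2-v\big),\tag{3}
$$

where $g=F'(x)$ and $w=\sqrt v+\epsilon$. We define its energy as

$$
H\triangleq F(x)+K,\qquad K\triangleq\frac{\eta\,m^2}{2a\,w^{\nu}}.
$$

For $\lambda=1$ this is the long-time form of the Lyapunov function in [2]. When we differentiate, the terms containing $gm$ cancel, and wherever $v>0$ we get

$$
\dot H=-K\Big(2a+\nu\frac{\dot w}{w}\Big)=\frac K2\Big(\nu b\,J(v,g^2)-4a\Big),\qquad J(v,c)\triangleq\frac{v-\sigma^2-c}{v+\epsilon\sqrt v}.\tag{4}
$$

For $c\ge0$, $J(v,c)$ is less than 1 and increases with $v$. The bound $J<1$ is the source of the condition $b\le4a$. To go beyond that condition we need the mean effect of $J$ over an oscillation.

For $E>0$, let $X(E)$ be the positive solution of $F(X)=E$, and let

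$$
\langle q\rangle_E\triangleq\int_0^{X}\frac{q\,dx}{\sqrt{E-F}}\;\Big/\int_0^{X}\frac{dx}{\sqrt{E-F}}.
$$

This is the time average of an even function $q$ over a frictionless oscillation of energy $E$. We define

$$
k(E)\triangleq\langle E-F\rangle_E,\qquad s(E)\triangleq\langle F'^2\rangle_E,\qquad u(E)\triangleq\frac{\langle(E-F)F'^2\rangle_E}{k(E)},
$$

and the *pumping function*

$$
P(E)\triangleq J(s+\sigma^2,u)=\frac{s-u}{s+\sigma^2+\epsilon\sqrt{s+\sigma^2}}.\tag{5}
$$

All four functions are smooth (see the Appendix). It helps to express them through the *slope profile* $h(y)\triangleq F'(X(y))$. Substituting $F(x)=E\theta$ gives

$$
s(E)=\frac{I_+(E)}{I_-(E)},\qquad I_\pm(E)\triangleq\int_0^1\frac{h(E\theta)^{\pm1}}{\sqrt{1-\theta}}\,d\theta.\tag{6}
$$

If $F$ is convex then $h$ is non-decreasing, and therefore so is $s$.

A *history* is a solution of (3) on $(-\infty,0]$ with $v$ bounded and $H(0)>0$. In a history,

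$$
v(t)=\sigma^2+\int_{-\infty}^t b\,e^{b(\tau-t)}g(\tau)^2\,d\tau\;\le\;\sigma^2+G^2.\tag{7}
$$

Because $|\dot x|+|\dot m|\le C(|x|+|m|)$, Gronwall's inequality shows that $x$ and $m$ never vanish together. If either vanished on an interval then by (3) so would the other. So in a history $H>0$, $v>0$, and $K$ does not vanish on any interval.

**Lemma 1.** *Fix a well and all parameters except $\eta$. Take histories with $\eta_j\to\infty$ and $H_j(0)\to E\in(0,\infty)$. Then a subsequence of $(H_j,v_j)$ converges locally uniformly on $(-\infty,0]$ to positive $C^1$ functions $(\bar H,\bar v)$ satisfying*

$$
\bar v(t)=\sigma^2+\int_{-\infty}^t b\,e^{b(\tau-t)}s(\bar H(\tau))\,d\tau,\qquad \dot{\bar H}=\frac{k(\bar H)}2\Big(\nu b\,J\big(\bar v,u(\bar H)\big)-4a\Big).\tag{8}
$$

*Proof.* By (3) and (7), the $v_j$ are uniformly bounded and uniformly Lipschitz. So the $\log w_j$ are uniformly bounded and equicontinuous. Since $\dot w/w\ge-b/2$, we have for $t'<t$

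$$
\int_{t'}^t\Big|\frac{\dot w}{w}\Big|\,d\tau\le\log\frac{w(t)}{w(t')}+b(t-t').
$$

By (4), $|\dot H|/H\le2a+|\dot w/w|$. Hence the $\log H_j$ are equicontinuous, and on each bounded interval their values and total variations are bounded uniformly in $j$. The Arzelà–Ascoli theorem gives a limit $(\bar H,\bar v)$ with $\bar H>0$.

Let $q(x,E)$ be smooth and even in $x$. In the Appendix we construct a function $\phi$, smooth on $\{(x,E):E>0,\ F(x)\le E\}$ up to its boundary, such that

$$
F'\phi-2(E-F)\,\partial_x\phi=q-\langle q\rangle_E.\tag{9}
$$

Put $z\triangleq mw^{1-\lambda}$. From (3),

$$
z^2=\frac{2awK}{\eta},\qquad z\dot x=-2aK,\qquad \dot z=ag+z\Big((1-\lambda)\frac{\dot w}w-a\Big).
$$

Since $K=H-F(x)$, equation (9) gives

$$
\frac d{dt}\big[z\,\phi(x,H)\big]=a\big(q(x,H)-\langle q\rangle_H\big)+z\Big[\Big((1-\lambda)\frac{\dot w}{w}-a\Big)\phi+\dot H\,\partial_E\phi\Big].
$$

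On a bounded interval, $z=O(\eta_j^{-1/2})$ and the last bracket is bounded in $L^1$. So the integral of $q(x_j,H_j)-\langle q\rangle_{H_j}$ over any bounded interval tends to 0. As these functions are locally uniformly bounded, $q(x_j,H_j)$ converges weakly to $\langle q\rangle_{\bar H}$.

Taking $q=F'^2$ gives $\dot{\bar v}=b(s(\bar H)+\sigma^2-\bar v)$. Since $\bar v$ is bounded, the first equation in (8) follows, and $\bar v>0$. The right-hand side of (4) is a linear combination of $K$ and $Kg^2$, with coefficients that depend continuously on $v>0$ and so converge locally uniformly. Taking $q=E-F$ and $q=(E-F)F'^2$ gives the second equation. ∎

The next two lemmas say where the energy cannot set a record low or a record high.

**Lemma 2.** *Let $F$ be a well. Suppose that $\nu bP(E)>4a$, and that $\nu s(E')\ge\nu s(E)$ for all $E'\ge E$. Then for all large $\eta$, no history has $\min_{t\le0}H(t)=H(0)=E$.*

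*Proof.* Otherwise Lemma 1 gives a limit with $\bar H\ge\bar H(0)=E$. By (8), $\nu\bar v(0)\ge\nu\,(s(E)+\sigma^2)$. Since $J$ increases with $v$, it follows for either sign of $\nu$ that

$$
\nu J\big(\bar v(0),u(E)\big)\ge\nu P(E).
$$

So $\dot{\bar H}(0)>0$, which means $\bar H<E$ just before time 0, a contradiction. ∎

**Lemma 3.** *Let $F$ be a convex well, $\nu>0$ and $E_0\ge0$. Suppose that $\nu bP(E)<4a$ for every positive $E\ge E_0$. Then for all large $\eta$, no history has $\max_{t\le0}H(t)=H(0)>E_0$.*

*Proof.* Otherwise there are such histories with $\eta_j\to\infty$ and $E_j\triangleq H_j(0)\to E\in[E_0,\infty]$. None of them can have $\dot H\le-aK$ throughout an interval $[-\tau,0]$, as that would give $H(0)<H(-\tau)$. There are three cases.

*(i) $0<E<\infty$.* Lemma 1 gives a limit with $\bar H\le\bar H(0)=E$. As $s$ is non-decreasing, $\bar v(0)\le s(E)+\sigma^2$. So $\dot{\bar H}(0)<0$ by (8), a contradiction.

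*(ii) $E=0$.* Each history stays in $|x|\le X(E_j)$, so by (7), $v-\sigma^2\to0$ uniformly. Since $J(v,g^2)\le\sqrt{v-\sigma^2}/\epsilon$, we get $\dot H\le-aK$ for large $j$, a contradiction.

*(iii) $E=\infty$.* By (7),

$$
J(v,g^2)\le J(\sigma^2+G^2,g^2)\le1-g^2/G^2.
$$

By convexity $F'(x)\to G$ as $x\to\infty$. So there is an $R>0$, independent of $j$, such that $\dot H\le-aK$ whenever $|x|\ge R$. In particular $|x(0)|\le R$. At all times we have $\dot H\le bK/2\le bH/2$.

Let $R'\triangleq(2+b/a)R$. Whenever $|x(t)|\le R'$,

$$
E_je^{-b|t|/2}-F(R')\le K(t)\le E_j.
$$

So while $t\ge-1$ and $|x|\le R'$, the speed $|\dot x|=\sqrt{2a\eta K/w}$ tends uniformly to infinity. Traced backwards from time 0, $x$ therefore moves monotonically and reaches $|x|=R'$ at a time $-\tau_j$, with $\tau_j\to0$.

On $[-\tau_j,0]$, both $K$ and $w$ are constant up to factors $1+o(1)$, and hence so is the speed. The path covers a distance of at most $2R$ inside $[-R,R]$ and a distance $R'-R$ outside it. Therefore

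$$
H(0)-H(-\tau_j)\le\frac{E_j}{|\dot x(0)|}\Big(bR-a(R'-R)+o(1)\Big)=\frac{E_j}{|\dot x(0)|}\big(-aR+o(1)\big).
$$

This is negative for large $j$, a contradiction. ∎

To return to the algorithm, we collect its noise in the bounded martingale differences

$$
\zeta_n\triangleq\big(\xi_nw_{n-1}^{\lambda-1},\;\;g_n^2-F'(x_{n-1})^2-\sigma^2\big),
$$

which satisfy $\mathbb E|\zeta_n|^2\le C\sigma^2$. If the steps are square-summable then $\sum\gamma_n\zeta_n$ converges almost surely. We write $H_n$ and $K_n$ for the values of $H$ and $K$ at $(x_n,m_n,v_n)$.

**Lemma 4.** *Fix a well, a noise law, and $\eta,a,b,\epsilon,\lambda$.*

*(i) On every sample path, $\sup_n|x_n|\le|x_0|+C$, where $C$ depends on neither the path nor the steps.*

*(ii) Take a sequence of sample paths, possibly with different initial points and steps, and indices $n_j$ with $t_{n_j}\to\infty$ and $x_{n_j}$ bounded. Suppose that on each window $|t_n-t_{n_j}|\le T$, the steps and the sums of $\gamma_n\zeta_n$ over subintervals tend uniformly to 0. Interpolate linearly, placing $(x_n,m_n,v_n)$ at time $t_n-t_{n_j}$. Then a subsequence converges locally uniformly to a solution of (3) on $\mathbb R$ with $v$ bounded.*

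*Proof.* (i) By the bound on the noise, there are $R,c>0$ such that $g_nw_n^{\lambda-1}\ge c$ whenever $x_{n-1}\ge R$. Consider a stay in $[R,\infty)$. By (1), $m_{n-1}\ge0$ implies $m_n\ge0$, and $m_{n-1}<0$ implies $m_n\ge m_{n-1}+ac\gamma_n$. As $m_n$ is bounded, the steps with $m_n<0$ have a bounded sum of $\gamma_n$. Only those steps increase $x$, so the overshoot beyond $\max(R,x_0)$ is bounded. The negative side is symmetric.

(ii) On each window, $a_n\to a$ and $b_n\to b$ uniformly by (2). The increments of $(x,m,v)$ are $O(\gamma_n)$, so the interpolations are uniformly Lipschitz and have a convergent subsequence. Also $|w_n-w_{n-1}|=O(\sqrt{\gamma_n})$. Each increment therefore equals $\gamma_n$ times the continuous vector field (3) at the previous state, plus the noise $\gamma_n(0,a\zeta_{n,1},b\zeta_{n,2})$, plus a uniform $o(\gamma_n)$. Summing and passing to the limit gives the integral form of (3). ∎

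We will say that Algorithm 1 *oscillates to height $E>0$* if there are $R,\gamma_*,C>0$ such that, whenever $|x_0|\ge R$ and $\gamma_1\le\gamma_*$,

$$
\Pr\Big(\limsup_{n\to\infty}F(x_n)\ge E\Big)\ge1-C\sigma^2\sum_n\gamma_n^2.\tag{10}
$$

With $\gamma_n=1/(n+n_0)$, the right-hand side tends to 1 as $n_0\to\infty$. With exact gradients we read it as 1, so constant steps are then covered too. On the event in (10), $F'(x_n)$ does not tend to 0.

**Lemma 5.** *If $E$ and $\eta$ satisfy the conclusion of Lemma 2, then Algorithm 1 oscillates to every height $E'\in(0,E)$.*

*Proof.* We claim that there are $R,\gamma_*,\delta>0$ such that $H_n>E$ for all $n$ on every sample path with

$$
|x_0|\ge R,\qquad\gamma_1\le\gamma_*,\qquad\sup_n\Big|\sum_{i\le n}\gamma_i\zeta_i\Big|\le\delta.
$$

If not, take violating paths with $R\to\infty$ and $\gamma_*,\delta\to0$, and let $n_j$ be the first index with $H_{n_j}\le E$. Then $|x_{n_j}|\le X(E)$. Since $|x_n-x_{n-1}|\le C\gamma_n$, we have $t_{n_j}\to\infty$. Lemma 4(ii) now yields a history with $\min_{t\le 0} H(t)=H(0)=E$, which is excluded. This proves the claim.

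By Doob's maximal inequality, the third condition fails with probability at most $C\sigma^2\delta^{-2}\sum\gamma_n^2$. When $\sigma=0$ it never fails.

Finally, $x_n$ is bounded and $\sum\gamma_n=\infty$, so $m_n$ cannot eventually keep one sign while staying away from 0. For large $n$ we have $|m_n-m_{n-1}|\le C\gamma_1$, and so $\liminf|m_n|\le C\gamma_1$. Shrinking $\gamma_*$ makes $\liminf K_n\le E-E'$. Since $F(x_n)=H_n-K_n$, we get $\limsup F(x_n)\ge E'$. ∎

**Result 1.** *Let $F$ be a convex well and $\lambda>1/2$, and define the critical ratio*

$$
r^*\triangleq\frac{4}{\sup_{E>0}P(E)}.\tag{11}
$$

*(i) If $\nu b/a<r^*$ then for all large $\eta$, $x_n\to0$ almost surely, for every $x_0$ and all square-summable steps.*

*(ii) If $\nu b/a>r^*$, and $E$ is any level with $\nu bP(E)>4a$, then for all large $\eta$ the algorithm oscillates to height $E$.*

*(iii) If $E_0>0$ and $\nu bP<4a$ on $[E_0,\infty)$, then for all large $\eta$, $\limsup F(x_n)\le E_0$ almost surely, for every $x_0$ and all square-summable steps.*

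*Proof.* For (ii), continuity gives a level above $E$ at which $\nu bP>4a$ still holds. Since $s$ is non-decreasing, Lemmas 2 and 5 apply at that level.

We prove (i) and (iii) together, setting $E_0=0$ for (i). Take $\eta$ as in Lemma 3, and a sample path on which $\sum\gamma_n\zeta_n$ converges. By Lemma 4(i), $E\triangleq\limsup H_n$ is finite. Choose $n_j\to\infty$ with $H_{n_j}\to E$. Lemma 4(ii) gives a solution of (3) with $H\le H(0)=E$, so Lemma 3 forces $E\le E_0$. Both claims follow because $F(x_n)\le H_n$. ∎

For Adam, then, the transition is at $b/a=r^*$, and parts (ii) and (iii) bracket the height of the oscillation. The algorithm is unchanged if we divide $\eta,a,b$ by a constant and multiply the steps by it. So large $\eta$ is the same as long memories at a given learning rate.

## 3. Computing the critical ratio

Let $\mu_\pm(E)$ be the mean of $1-\theta$ under the probability density on $(0,1)$ proportional to $h(E\theta)^{\pm1}(1-\theta)^{-1/2}$. The substitution that gave (6) also gives $u/s=\mu_+/\mu_-$, and so

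$$
P=\Big(1-\frac{\mu_+}{\mu_-}\Big)\,\frac{s}{s+\sigma^2+\epsilon\sqrt{s+\sigma^2}}.\tag{12}
$$

The second factor is at most $G/(G+\epsilon)$. At each $E$ it tends to 1 as $\epsilon,\sigma\to0$.

We will use Chebyshev's association inequality: reweighting a density by a non-decreasing function of $\theta$ cannot raise the mean of $1-\theta$, and reweighting by a non-increasing one cannot lower it. Under the density proportional to $(1-\theta)^{-1/2}$, that mean is $1/3$. For a convex well, $h$ is non-decreasing and not constant on $(0,E)$, so $\mu_+<1/3<\mu_-$. Therefore $4<r^*<\infty$.

Three observations let us design wells.

- **Any profile will do.** Let $h$ be smooth and positive on $(0,\infty)$ and equal to $\sqrt y$ near 0, with $h$, $1/h$ and $h'$ bounded on $[1,\infty)$. Then $|x|=\int_0^{F(x)}dy/h(y)$ defines a well with profile $h$. It equals $x^2/4$ near 0, and elsewhere $F''=h(F)h'(F)$.
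- **Amplifying removes $\epsilon$ and $\sigma$.** Replace $F$ by $AF$ and $E$ by $AE$. This preserves $\mu_\pm$ and multiplies $s$ by $A^2$. As $A\to\infty$, the second factor in (12) tends to 1, and any given bounded noise becomes admissible.
- **Narrowing enlarges $\eta$.** If $x_n$ is a run on $F(Nx)/N$ with parameter $\eta$, then $Nx_n$ is a run on $F$ with parameter $N\eta$.

**Result 2.**

*(i) Let $F$ be a convex well such that $F(x)\sim cx^p$ as $x\to0$, for some $c>0$ and even $p\ge2$, and such that $F^{1/p}$ is concave on $(0,\infty)$. Then*

$$
r^*>5+\frac3{p-1},\qquad\text{and}\qquad r^*\to5+\frac3{p-1}\quad\text{as }\epsilon,\sigma\to0.
$$

*(ii) For every $\epsilon>0$ and every bounded, centred noise law, the infimum of $r^*$ over convex wells is 4, even among wells with $F''>0$ everywhere.*

*Proof.* (i) Write $h(y)=y^{1-1/p}\rho(y)$. Then $\rho(F(x))=p\,(F^{1/p})'(x)$, so $\rho$ is non-increasing and has a finite positive limit at 0. The two densities are $\mathrm{Beta}(2-1/p,\,1/2)$ reweighted by $\rho(E\theta)$, and $\mathrm{Beta}(1/p,\,1/2)$ reweighted by $1/\rho(E\theta)$. Hence

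$$
\mu_+\ge\frac{p}{5p-2},\qquad\mu_-\le\frac p{p+2},
$$

with equality in the limit $E\to0$. It follows that

$$
\sup_E\Big(1-\frac{\mu_+}{\mu_-}\Big)=\frac{4(p-1)}{5p-2},
$$

and (11) and (12) give both claims.

(ii) We put a steep wall at the rim of a parabola. For $\delta\in(0,1/2)$ and $S>1$, choose a profile with $h'>0$, $h(y)=\sqrt y$ for $y\le1-\delta$, and $h(1-\delta/2)=S$. Then $I_+(1)\ge S\sqrt{2\delta}$. Splitting the integral for $\mu_+$ at $\theta=1-\delta$ gives

$$
\mu_+(1)\le\delta+\frac1{S\sqrt{2\delta}},\qquad\text{while}\qquad\mu_-(1)>\frac13.
$$

So $\mu_+/\mu_-$ can be made as small as we like. Amplifying then brings $P$ as close to 1 as we like. ∎

The logistic loss on two identical inputs with opposite labels is $\log\cosh x$, up to scaling and an additive constant. Its profile satisfies $h^2=1-e^{-2y}$, so $h/\sqrt y$ is decreasing, and part (i) gives the limiting ratio **8**. The losses $(1+x^p)^{1/p}-1$ have $h=(1-(1+y)^{-p})^{1-1/p}$, so they qualify as well. For $p=2$, the pseudo-Huber loss, the ratio is again 8, and for $p=4$ it is 6.

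Now combine part (ii) with Result 1 and narrowing. For **every** $b>4a$ and **every** $\eta,\epsilon>0$, there is a convex well on which Adam oscillates. With $\sigma>0$ and $\gamma_n=1/(n+n_0)$, this example meets every hypothesis of the almost-sure convergence theorem in [2] except $b<4a$.

The flow fails as well: applying Lemma 4(ii) to a run with $H_n>E$ for all $n$ gives a bounded solution of (3) with $H\ge E$ at all times. Nor does strong convexity help. For a given $x_0$, Lemma 4(i) confines the run to a fixed interval, on which $F''>0$. We can alter $F$ outside that interval to make it strongly convex without changing the run.

## 4. Modifying Adam

Equation (4) suggests a repair, since the pumping term is proportional to $\nu$. We first show that reversing its sign does not work.

**Lemma 6.** *If $\lambda<1/2$, then for all $\eta,a,b,\epsilon>0$ and every bounded, centred noise law, there is a well on which Algorithm 1 oscillates to a positive height.*

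*Proof.* We replace the wall by a plateau. Let $\delta\in(0,1/2)$ and $c\in(0,1/4)$. Choose a profile with $h(y)=\sqrt y$ for $y\le1-\delta$, with $c\le h\le1$ beyond that, and with $h=c$ for $y\ge y_0\triangleq1-\delta/2$. Then $I_+(1)\le2$ and $I_-(1)\ge\sqrt{2\delta}/c$, so

$$
\mu_+(1)\ge\frac12\int_0^{1/2}\sqrt{\theta(1-\theta)}\,d\theta=\frac\pi{32},\qquad\mu_-(1)\le\delta+\frac{\pi c}{2\sqrt{2\delta}}.
$$

Since $\nu<0$, we can choose $\delta$ and then $c$ so that $\nu b\,(1-\mu_+/\mu_-)>4a$ at $E=1$.

Next we check that $s$ is non-increasing on $[1,\infty)$. For $E\ge1$,

$$
I_\pm(E)=2c^{\pm1}+\int_0^{y_0}\frac{h(y)^{\pm1}-c^{\pm1}}{\sqrt{E(E-y)}}\,dy.
$$

The weight $\omega(y)\triangleq-\partial_E\,(E(E-y))^{-1/2}$ is positive and increasing in $y$, and

$$
-I_+'=\int_0^{y_0}(h-c)\,\omega\,dy,\qquad I_-'=\int_0^{y_0}\Big(\frac1c-\frac1h\Big)\,\omega\,dy.
$$

Let $f$ be either $h-c$ or $1/c-1/h$. It is negative on $(0,c^2)$ and non-negative afterwards. Its integral over $(0,4c^2)$ is $4c^3/3$ in the first case and 0 in the second. Therefore

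$$
\int_0^{y_0} f\omega\,dy\ge\omega(c^2)\int_0^{y_0} f\,dy\ge0,
$$

and $s=I_+/I_-$ is non-increasing.

After amplifying, both hypotheses of Lemma 2 hold. Lemma 5 gives oscillation for large $\eta$, and narrowing transfers it to the given $\eta$. ∎

The positive half adapts the energy argument of [2] to general $\lambda$.

**Lemma 7.** *If $0\le\nu b\le4a$ and $\sum\gamma_n^2<\infty$, then $\nabla F(x_n)\to0$ almost surely on every standard problem.*

*Proof.* Let $\Gamma$ bound the coordinates of $g_n$, and put $\chi\triangleq\Gamma/(\Gamma+\epsilon)<1$. In each coordinate, $v_n\ge(1-b_n\gamma_n)v_{n-1}$ and $\sqrt{v_{n-1}}\le\chi w_{n-1}$, so

$$
w_n\ge w_{n-1}\big(1-\chi b\gamma_n/2-o(\gamma_n)\big).\tag{13}
$$

Since $0\le\nu b\le4a$ and $a_n\ge a$, it follows that for large $n$

$$
(1-2a_n\gamma_n)\,(w_{n-1}/w_n)^\nu\le1-(1-\chi)a\gamma_n.
$$

Let $K_n$ now be summed over coordinates. Squaring the expression for $m_n$ given by (1), we get

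$$
K_n\le\big(1-(1-\chi)a\gamma_n\big)K_{n-1}+\eta\gamma_n\,g_n\cdot\big(m_{n-1}w_n^{-\lambda}\big)+O\big(\gamma_n^2+(a_n-a)\gamma_n\big).
$$

Because $\nabla F$ is Lipschitz and $m_n-m_{n-1}=O(\gamma_n)$,

$$
F(x_n)\le F(x_{n-1})-\eta\gamma_n\nabla F(x_{n-1})\cdot\big(m_{n-1}w_n^{-\lambda}\big)+O(\gamma_n^2).
$$

We add these inequalities and replace $w_n$ by $w_{n-1}$ in the noise term:

$$
H_n\le H_{n-1}-(1-\chi)a\gamma_nK_{n-1}+\eta\gamma_n\,\xi_n\cdot\big(m_{n-1}w_{n-1}^{-\lambda}\big)+O(e_n),\tag{14}
$$

where $e_n\triangleq\gamma_n^2+(a_n-a)\gamma_n+\gamma_n\|w_n-w_{n-1}\|_1$.

The errors $e_n$ are summable. Their second part is $O(\gamma_ne^{-at_n})$ by (2). For the third, (13) gives $|w_n-w_{n-1}|\le w_n-w_{n-1}+O(\gamma_n)$ in each coordinate. Since the steps are non-increasing, summation by parts gives $\sum_{i\le n}\gamma_i(w_i-w_{i-1})\le\gamma_1(\Gamma+\epsilon)$.

The noise terms in (14) sum to an $L^2$-bounded martingale, and $H_n$ is bounded below. So almost surely $\sum\gamma_n\|m_{n-1}\|^2<\infty$. This forces $m_n\to0$: the increments of $m_n$ are $O(\gamma_n)$, so whenever $\|m_n\|\ge2c>0$, it stays above $c$ for a stretch of fixed length in $t$.

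Finally, let $n'$ be the first index with $t_{n'}\ge t_n+1$. Since $m_n\to0$, we have $x_i-x_n\to0$ uniformly for $n\le i\le n'$. Summing (1) over this range gives

$$
m_{n'}-m_n=a\,\nabla F(x_n)\sum_{i=n+1}^{n'}\gamma_iw_{i-1}^{\lambda-1}+a\sum_{i=n+1}^{n'}\gamma_i\xi_iw_{i-1}^{\lambda-1}+o(1).
$$

The left-hand side tends to 0. So does the second sum, being an increment of a convergent martingale. Each coordinate of the first sum is at least $(\Gamma+\epsilon)^{\lambda-1}$. Hence $\nabla F(x_n)\to0$. ∎

**Result 3.** *Fix any $\eta,a,b,\epsilon>0$ and $\lambda\in[0,1]$. Algorithm 1 makes $\nabla F(x_n)\to0$ almost surely, for every standard problem, initial point and square-summable step sequence, if and only if*

$$
0\le(2\lambda-1)\,b\le4a.
$$

*When this condition fails, there is a one-dimensional counterexample with exact gradients and bounded iterates, which can be taken convex if $\lambda>1/2$.*

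*Proof.* Sufficiency is Lemma 7. If $\nu<0$, the counterexample is given by Lemma 6. If $\nu b>4a$, Result 2(ii) gives a convex well with $r^*<\nu b/a$, and we apply Result 1(ii) and narrowing. The iterates are bounded by Lemma 4(i). ∎

So Adam has this guarantee exactly when $b\le4a$, LaProp has it at no ratio, and $\lambda=1/2$ is the only split that has it at every ratio.

## 5. Comparing instabilities

The closest earlier work is that of Barakat and Bianchi [2] and da Silva and Gazeau [3], who found the energy function and the sufficient condition. Our other tools are classical. Lemma 1 is an instance of single-frequency averaging [7], and Lemma 4(ii) is the usual compactness step of the ODE method [8]. What we add is the converse, the formula for each loss, and the classification of splits.

The mechanism resembles the pumping of a swing. Adam's denominator $w$ acts as a mass. It shrinks while the iterate crosses the bottom of the well, which adds kinetic energy, and it is restored where the gradient is large, which takes some back. The bound $b\le4a$ allows for the possibility that nothing is taken back. A steep wall nearly achieves this, because it restores $w$ when the iterate is almost at rest. A parabola takes back half the gain, and so doubles the critical ratio to 8.

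Other known failures of Adam have different causes. The examples of Reddi et al. [9], Zhang et al. [10], and Heilman and Mohanty [11] use losses that vary from step to step. The short cycles found by Bock and Weiß [12] and by Fong and Yang [13] are tied to a fixed step size. So are the phase diagrams that Bai et al. [14] and Tang et al. [15] obtained for one-dimensional power-law losses. Our oscillations occur on one fixed convex loss, need no noise, and keep their height as the steps tend to zero. They prove that there is an unstable region on the side of parameter space where Ma et al. [5] observed one, though we have not shown that the same mechanism was at work in their networks.

Normalizing before the momentum step has proven advantages. Patitucci and Mokhtari [16] showed that it bounds the response to an isolated gradient spike, and it is one ingredient of ADOPT [17], which converges for any $\beta_2$. Lemma 6 does not conflict with those findings, which hold $\beta_1$ fixed, but it shows that this ordering has its own instability when the momentum is long. Likewise, Guo et al. [18] obtain guarantees for Adam that leave $\beta_2$ free by keeping the learning rate below a problem-dependent multiple of $1-\beta_1$. That corresponds to small $\eta$, the opposite end from Result 1.

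Result 3 holds in every dimension and for every $\eta$. The formula (11) is narrower: we have proved it for even, convex, one-dimensional losses and large $\eta$, without estimating how large. Adam's default ratio, 0.01, is far below the critical one, so for Adam our findings bear on long momentum paired with a short second-moment memory. We have not tested the even split in practice.

## 6. Conclusion

The condition $b\le4a$ in the convergence theory of Adam is sharp, even for convex losses in one dimension. With long memories, its exact counterpart for an individual convex well is (11), and splitting the normalization evenly removes the restriction altogether.

## Appendix

Here we construct the function $\phi$ used in Lemma 1. By the implicit function theorem, $X=X(E)$ is smooth. For $x>-X$ we can write

$$
E-F(x)=(X-x)\,\kappa(x,E),\qquad\kappa(x,E)\triangleq\int_0^1F'\big(x+\tau(X-x)\big)\,d\tau,
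$$

where $\kappa$ is smooth and positive. For any smooth $f(x,E)$ and $|x|<X$, the substitution $y=X-(X-x)\tau^2$ gives

$$
\frac1{2\sqrt{E-F(x)}}\int_x^X\frac{f(y,E)\,dy}{\sqrt{E-F(y)}}=\frac1{\sqrt{\kappa(x,E)}}\int_0^1\frac{f}{\sqrt\kappa}\big(X-(X-x)\tau^2,\,E\big)\,d\tau.\tag{15}
$$

The right-hand side is smooth on $\{E>0,\ x>-X(E)\}$. Setting $x=0$ shows that $\langle q\rangle_E$ is smooth in $E$ for every smooth $q$.

Now let $q$ be even in $x$, put $f\triangleq q-\langle q\rangle_E$, and let $\phi$ be the function in (15). By the definition of the average, $\int_0^Xf\,(E-F)^{-1/2}dy=0$. So for $|x|<X$,

$$
2\sqrt{E-F(x)}\;\phi(x,E)=-\int_0^x\frac{f(y,E)\,dy}{\sqrt{E-F(y)}}.
$$

This shows that $\phi$ is odd in $x$, so its smoothness at $x=X$ carries over to $x=-X$. Differentiating in $x$ and multiplying by $-\sqrt{E-F}$ gives (9) for $|x|<X$, and continuity extends it to $|x|=X$.

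## References

1. D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
2. A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM Journal on Optimization*, 31(1), 2021.
3. A. Belotto da Silva and M. Gazeau. A general system of differential equations to model first-order adaptive algorithms. *JMLR*, 21, 2020.
4. N. Xiao, X. Hu, X. Liu, and K.-C. Toh. Adam-family methods for nonsmooth optimization with convergence guarantees. *JMLR*, 25, 2024.
5. C. Ma, L. Wu, and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. *MSML*, 2021.
6. L. Ziyin, Z. T. Wang, and M. Ueda. LaProp: Separating momentum and adaptivity in Adam. arXiv:2002.04839, 2020.
7. J. A. Sanders, F. Verhulst, and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.
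8. M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
9. S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
10. Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.
11. S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
12. S. Bock and M. Weiß. Non-convergence and limit cycles in the Adam optimizer. *ICANN*, 2019.
13. Y. Fong and H. Yang. Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.
14. Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu, and Y. Zhang. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581, 2026.
15. G. Tang, H. Chen, and Z. Liu. Beyond quadratic loss: The stability phase diagram of Adam. arXiv:2609.18314, 2026.
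16. F. Patitucci and A. Mokhtari. Adaptive optimization via momentum on variance-normalized gradients. arXiv:2602.10204, 2026.
17. S. Taniguchi et al. ADOPT: Modified Adam can converge with any β₂ with the optimal rate. *NeurIPS*, 2024.
18. Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.
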